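# Regularized least squares learns halfspaces: a proof by one-dimensional fitting

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational learning theory; Halfspaces; Monotonic noise; Regularized least squares

## Abstract

We give a short, self-contained proof of Minh's sample complexity bound for learning halfspaces with monotonic noise by regularized least squares. The output of the algorithm is compared with the best fit to the same sample along the target direction. This reduces the theorem to estimates for two scalar averages and one sum with random signs, and slightly strengthens it.

## 1. Introduction

Minh [4] proved that regularized least squares with the linear kernel learns a halfspace under the uniform distribution on the sphere, in the presence of monotonic noise. His proof compares the empirical minimizer with the population minimizer. The distance between them is bounded by a theorem of Smale and Zhou [9], which rests on Pinelis's Bennett-type inequality for Hilbert space-valued random variables [6].

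We show that neither result is needed if the point of comparison is changed. We use the minimizer of the *empirical* objective on the line spanned by the target. For every sample, its residuals have mean square at most one. They also do not depend on the components of the data orthogonal to the target, so these components can be given independent random signs. The rest is Markov's inequality and plane geometry.

### 1.1. Organization of the paper

Sections 2–4 describe the problem, earlier work and the algorithm. Section 5 states the results and checks that they contain both main theorems of [4]. The complete proof of the main theorem is in Section 6.2.

## 2. The classification problem

Let $\rho$ be a probability measure on $S^{n-1}\times\{-1,1\}$ whose marginal $\rho_X$ is uniform on the unit sphere $S^{n-1}\subset\mathbb R^n$. The learner receives a sample $z=(x_i,y_i)_{i=1}^m$ of independent draws from $\rho$ and outputs a vector $w$. Its error relative to a target unit vector $w_0$ is

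$$
\operatorname{err}(w)=\rho_X\{x:\operatorname{sgn}\langle w,x\rangle\ne\operatorname{sgn}\langle w_0,x\rangle\}
=\tfrac14\big\|\operatorname{sgn}\langle w,\cdot\rangle-\operatorname{sgn}\langle w_0,\cdot\rangle\big\|_{L^2(\rho_X)}^2 .
$$

If $w\neq0$ makes an angle $\alpha$ with $w_0$, then projecting $x$ onto a plane containing both vectors gives

$$
\operatorname{err}(w)=\alpha/\pi. \tag{1}
$$

## 3. Learning halfspaces

### 3.1. Monotonic noise

Write
$$
x=t\,w_0+u,\qquad t=\langle w_0,x\rangle,\qquad u\perp w_0,
$$
and likewise $x_i=t_iw_0+u_i$. Then $|t|\le1$, $\|u\|\le1$ and $\mathbb E\,t^2=1/n$.

Let $\hat\eta:[0,1]\to[0,1]$ be nonincreasing. Throughout the paper we assume that

$$
\mathbb P(y\neq\operatorname{sgn}t\mid x)=\hat\eta(|t|),\qquad \eta:=\mathbb E\,\hat\eta(|t|)<\tfrac12. \tag{2}
$$

The reflection $u\mapsto-u$ preserves $\rho_X$, and the law of the label depends only on $t$. Hence

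$$
(t,y,-u)\ \text{ has the same distribution as }\ (t,y,u). \tag{3}
$$

### 3.2. Previous work

Servedio [8] showed that the Average algorithm, which outputs $\frac1m\sum_i y_ix_i$, learns halfspaces in this model. Minh [4] obtained a sample complexity of the same order for regularized least squares. We know of no other proof of his theorem.

For Gaussian inputs, the fact that least squares recovers a direction from nonlinear observations goes back to Brillinger [1]. Plan and Vershynin [7] and Huang, Jiao, Lu and Zhu [2] give finite-sample versions with unspecified constants. Both compare the estimator with the population minimizer, and [7] uses Gordon's escape theorem. Mourtada and Rosasco [5] give an elementary analysis of ridge regression. Their bound holds in expectation and assumes a linear regression function, which (2) does not provide.

## 4. The regularized least squares algorithm

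The reproducing kernel Hilbert space of $K(x,x')=\langle x,x'\rangle$ consists of the functions $\langle w,\cdot\rangle$, with norm $\|w\|$. The algorithm analyzed in [4] is therefore the following.

**Algorithm 1.** Given $\lambda>0$, output
$$
w_{z,\lambda}=\arg\min_{w\in\mathbb R^n}\Big\{\frac1m\sum_{i=1}^m(y_i-\langle w,x_i\rangle)^2+\lambda\|w\|^2\Big\}.
$$

Setting the gradient to zero gives

$$
(C+\lambda I)\,w_{z,\lambda}=\frac1m\sum_i y_ix_i,\qquad\text{where } C=\frac1m\sum_i x_ix_i^{T}. \tag{4}
$$

## 5. Main results

**Theorem 1.** *Assume (2), and let $\lambda\ge1/n$ and $0<\delta<1$. With probability at least $1-\delta$,*
$$
\operatorname{err}(w_{z,\lambda})\le\frac{\sqrt{32\,n\log\frac4\delta}}{\sqrt m\,(1-2\eta)},
\qquad\text{provided that}\qquad
m\ge\frac{128\,n\log\frac4\delta}{(1-2\eta)^2}.
$$

**Remark 1.** Put $L=\log\frac2\delta$. Since $L>\log2>\frac23$, we have $\log\frac4\delta\le2L\le3L^2$. Thus, with probability at least $1-\delta$,
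$$
\operatorname{err}(w_{z,\lambda})\le\frac{10\sqrt n\,\log\frac2\delta}{\sqrt m\,(1-2\eta)}
\qquad\text{whenever}\qquad
m\ge\frac{384\,n(\log\frac2\delta)^2}{(1-2\eta)^2}.
$$
Theorem 1 of [4] is this statement with $14$ and $573$ in place of $10$ and $384$. The proof there takes $\lambda=1/n$, and here every larger value is allowed as well.

**Theorem 2.** *Assume (2), and let $0<\delta<1$. With probability at least $1-\delta$,*
$$
\operatorname{err}\Big(\frac1m\sum_i y_ix_i\Big)\le\frac{\sqrt{5\,n\log\frac4\delta}}{\sqrt m\,(1-2\eta)},
\qquad\text{provided that}\qquad
m\ge\frac{18\,n\log\frac4\delta}{(1-2\eta)^2}.
$$

**Remark 2.** In the same way, this gives Theorem 2 of [4], with its constants $5$ and $64$ replaced by $4$ and $54$.

## 6. Proofs of main results

### 6.1. Proof methodology

For fixed $\eta$ and $\lambda=1/n$, the residuals of the population minimizer can be of order $\sqrt n$. A concentration inequality that uses only their maximum would lose this factor, which is why the earlier proof needs a vector inequality sensitive to the variance. For our comparison point, the sum of the squared residuals is bounded deterministically (Lemma 1). A sum with random signs requires nothing more.

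The individual tools are classical. Splitting the data along and across the target is familiar from the analysis of averaging and single-index estimators [8,7,3]. Fitting first on the true subspace resembles the oracle construction for the Lasso [10], and bounding the inverse of $C+\lambda I$ by $1/\lambda$ is also a step in [9]. The monotonicity step in Lemma 2 is Chebyshev's association inequality, which appears in integral form in [8,4]. Lemma 3 uses Chernoff's method and the moment expansion behind Khintchine's inequality. We prove each step in the form needed.

### 6.2. Regularized least squares

Define
$$
h=\frac1m\sum_i y_it_i,\qquad \tau=\frac1m\sum_i t_i^2,\qquad a=\frac{h}{\tau+\lambda}.
$$
The vector $aw_0$ minimizes the objective of Algorithm 1 on the line $\mathbb Rw_0$.

**Lemma 1.** *Let $r_i=y_i-at_i$ and $v=\frac1m\sum_i r_iu_i$. For every sample,*
$$
\sum_i r_i^2\le m\qquad\text{and}\qquad\|w_{z,\lambda}-aw_0\|\le\|v\|/\lambda .
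$$

**Proof.** Since $h=a(\tau+\lambda)$,
$$
\frac1m\sum_i r_i^2=1-a^2(\tau+2\lambda)\le1,\qquad \frac1m\sum_i r_it_i=\lambda a .
$$
By (4) and the second identity,
$$
(C+\lambda I)(w_{z,\lambda}-aw_0)=\frac1m\sum_i r_ix_i-\lambda aw_0=v .
$$
Finally, $\|(C+\lambda I)^{-1}\|\le1/\lambda$ because $C$ is positive semidefinite. $\square$

**Lemma 2.** *We have $\mathbb E[yt]\ge\gamma$, where $\gamma:=(1-2\eta)/\sqrt{2n}$.*

**Proof.** Let $\mu=\mathbb E|t|$. The function $g=1-2\hat\eta$ is nondecreasing, so $(g(|t|)-g(\mu))(|t|-\mu)\ge0$. Taking expectations gives
$$
\mathbb E[yt]=\mathbb E\big[g(|t|)\,|t|\big]\ge(1-2\eta)\mu .
$$
A standard Gaussian vector $G\in\mathbb R^n$ has a uniform direction independent of its length. Hence $\sqrt{2/\pi}=\mathbb E|\langle w_0,G\rangle|=\mu\,\mathbb E\|G\|\le\mu\sqrt n$, and so $\mu\ge1/\sqrt{2n}$. $\square$

**Lemma 3.** *Let $r_1,\dots,r_m$ be functions of $(t_j,y_j)_{j=1}^m$ with $\sum_i r_i^2\le m$, and let $v=\frac1m\sum_i r_iu_i$. For $0<\theta\le1$, with probability at least $1-4e^{-m\theta^2}$,*

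$$
h>\gamma-2\theta,\qquad \tau<\frac2n+\theta^2,\qquad \|v\|<\frac{3\theta}2. \tag{5}
$$

**Proof.** It suffices to show that

$$
\mathbb E\,e^{-m\theta h}\le e^{m(\theta^2-\theta\gamma)},\qquad
\mathbb E\,e^{m\tau}\le e^{2m/n},\qquad
\mathbb E\,e^{m\theta\|v\|}\le2e^{m\theta^2/2}. \tag{6}
$$

Indeed, by Markov's inequality the three bounds in (5) then fail with probabilities at most $e^{-m\theta^2}$, $e^{-m\theta^2}$ and $2e^{-m\theta^2}$.

Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\mathbb E\,e^{-\theta yt}\le1-\theta\gamma+\theta^2$ by Lemma 2, and $\mathbb E\,e^{t^2}\le1+2/n$. Independence gives the first two bounds in (6).

For the third, let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, independent of the sample. The $r_i$ depend only on the $t_j$ and $y_j$, so by (3) the vector $mv$ has the same distribution as $V=\sum_i\varepsilon_ir_iu_i$. Fix the sample. For every integer $k\ge0$,
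$$
\mathbb E_\varepsilon\|V\|^{2k}
=\mathbb E_\varepsilon\Big(\sum_{i,j}\varepsilon_i\varepsilon_jr_ir_j\langle u_i,u_j\rangle\Big)^k
\le\mathbb E_\varepsilon\Big(\sum_i\varepsilon_i|r_i|\Big)^{2k}.
$$
The inequality holds term by term after expansion, because each product of signs has mean $0$ or $1$ and $|\langle u_i,u_j\rangle|\le1$. Summing the power series of $\cosh$, and using $\cosh s\le e^{s^2/2}$, we obtain
$$
\mathbb E_\varepsilon\cosh(\theta\|V\|)\le\mathbb E_\varepsilon\cosh\Big(\theta\sum_i\varepsilon_i|r_i|\Big)=\prod_i\cosh(\theta r_i)\le e^{m\theta^2/2}.
$$
Now average over the sample and use $e^s\le2\cosh s$. $\square$

**Proof of Theorem 1.** Take $\theta=\sqrt{\log(4/\delta)/m}$. The hypothesis on $m$ says that $\theta\le\gamma/8$, and in particular $\theta^2\le1/n$. By Lemma 3, the bounds (5) hold for the residuals of Lemma 1 with probability at least $1-\delta$.

On this event $h>3\gamma/4$ and $\tau<3/n\le3\lambda$, so $\lambda a=\lambda h/(\tau+\lambda)>3\gamma/16$. Lemma 1 gives
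$$
\frac{\|w_{z,\lambda}-aw_0\|}{a}\le\frac{\|v\|}{\lambda a}<\frac{8\theta}{\gamma}\le1 .
$$
Hence $\langle w_{z,\lambda},w_0\rangle>0$, and the angle $\alpha$ between these two vectors is less than $\pi/2$. The distance from $aw_0$ to the line $\mathbb Rw_{z,\lambda}$ is $a\sin\alpha$, so $\sin\alpha<8\theta/\gamma$. By (1) and the inequality $\alpha\le\frac\pi2\sin\alpha$,
$$
\operatorname{err}(w_{z,\lambda})\le\frac{\sin\alpha}2\le\frac{4\theta}\gamma=\frac{\sqrt{32\,n\log\frac4\delta}}{\sqrt m\,(1-2\eta)}.\qquad\square
$$

### 6.3. The Average algorithm

**Proof of Theorem 2.** With the same $\theta$, the hypothesis on $m$ says that $\theta\le\gamma/3$. Apply Lemma 3 with $r_i=y_i$, so that $\frac1m\sum_i y_ix_i=hw_0+v$ and $v\perp w_0$. With probability at least $1-\delta$ we have $h>\gamma/3$ and $\|v\|<3\theta/2$. By (1), the error is then
$$
\frac1\pi\arctan\frac{\|v\|}{h}\le\frac{9\theta}{2\pi\gamma}\le\frac{\sqrt{5\,n\log\frac4\delta}}{\sqrt m\,(1-2\eta)}.\qquad\square
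$$

## 7. Conclusion and future directions

Fitting the sample along the target direction proves Minh's theorem without integral operators, surface area estimates or a Bennett-type inequality in Hilbert space. It also lowers the dependence of the sample size on the confidence from $\log^2(2/\delta)$ to $\log(4/\delta)$.

The bound on the angle uses only $\|x\|\le1$, the symmetry (3), an upper bound on $\mathbb E\,t^2$ and a lower bound on $\mathbb E[yt]$. It therefore applies to other marginals and noise models with these properties. It would be interesting to find an equally short argument for $\lambda$ much smaller than $1/n$, where the factor $1/\lambda$ in Lemma 1 becomes wasteful.

## References

[1] D.R. Brillinger, A generalized linear model with "Gaussian" regressor variables, in: A Festschrift for Erich L. Lehmann, Wadsworth, 1983, pp. 97–114.

[2] J. Huang, Y. Jiao, X. Lu, L. Zhu, Robust decoding from 1-bit compressive sampling with least squares, arXiv:1711.01206, 2017.

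[3] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro, Learning single-index models via harmonic decomposition, arXiv:2506.09887, 2025, Appendix D.2.

[4] H.Q. Minh, The regularized least squares algorithm and the problem of learning halfspaces, Information Processing Letters 111 (2011) 395–401.

[5] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564, 2022.

[6] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Annals of Probability 22 (1994) 1679–1706.

[7] Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Transactions on Information Theory 62 (2016) 1528–1537.

[8] R.A. Servedio, On PAC learning using Winnow, Perceptron, and a Perceptron-like algorithm, in: Proceedings of the 12th Annual Conference on Computational Learning Theory, 1999, pp. 296–307.

[9] S. Smale, D.-X. Zhou, Learning theory estimates via integral operators and their approximations, Constructive Approximation 26 (2007) 153–172.

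[10] M.J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), IEEE Transactions on Information Theory 55 (2009) 2183–2202.
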